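# How Much Noise Restores Uniqueness in a Rounded Linear Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persico showed that, for a generic cost function, maximizing the expectation of a strictly increasing benefit under a bound on expected cost gives a unique solution at every budget. We ask how far this survives at finite precision. The data are rounded to multiples of $1/N$, and the costs are then raised by i.i.d. numbers of units drawn from $\{0,\dots,D-1\}$. We consider an interval of budgets near which cost, as a function of benefit, is $C^2$, has positive first and second derivatives, and agrees with its convex hull.

If $D=o(\sqrt{\log N})$, then for every noise law uniqueness fails at one of these budgets with probability tending to one. If $D/\sqrt{\log N}\to\infty$, a suitable law restores it at all of them with probability tending to one. In between, we bound the probability of uniqueness, with a constant that is exact for quadratic costs. For uniform noise with $D=o(N)$ the threshold is $N^{1/2}(\log N)^{3/4}$, and we find the limiting probability.

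Keywords: Linear Programming, Generic Uniqueness, Random Perturbation

JEL number: C61

## 1 The problem

Let $f$ be a continuous, strictly increasing map of $[0,S]$ onto $[0,1]$, let $g:[0,S]\to\mathbf R$ be continuous, and put $x=g\circ f^{-1}$. Persico [8] studies the following problem over probability distributions $\mu$:

$$\max_\mu\int f\,d\mu\quad\text{s.t.}\quad\int g\,d\mu\le C.\tag{P}$$

For $x$ in a dense $G_\delta$ subset of $C[0,1]$, he shows that the solution is unique at every feasible budget $C$. In this sense a typical perturbation of the cost removes all multiplicity, however small the perturbation is. We determine how large a random perturbation must be when the data have finitely many digits.

Keep the policies $f^{-1}(i/N)$, $i=0,\dots,N$, and record their costs as $Y_i/N$, where

$$Y_i=\lceil Nx(i/N)\rceil+U_i .$$

The $U_i$ are independent, with a common law $q=(q_0,\dots,q_{D-1})$ on $\{0,\dots,D-1\}$. Both $D$ and $q$ may depend on $N$ and on $x$. The problem becomes

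$$\max_\mu\sum_i\mu_i\frac iN\quad\text{s.t.}\quad\sum_i\mu_i\frac{Y_i}N\le C.\tag{P$_N$}$$

**Assumption A.** On some open interval $J\subset(0,1)$, the function $x$ is $C^2$, satisfies $x'>0$ and $x''>0$, and coincides with its greatest convex minorant on $[0,1]$.

Fix $t_0<t_1$ in $J$ and let $B=[x(t_0),x(t_1)]$. At each budget in $B$, problem P has a single solution, which is a point mass. Let $u_N=u_N(q)$ be the probability that P$_N$ has a unique solution at every $C\in B$. Let $u_N^*$ be the maximum of $u_N(q)$ over all laws on $\{0,\dots,D-1\}$. We use the conventions $1/0=\infty$ and $e^{-\infty}=0$.

**Proposition 1** *Assume A, and let $D/\sqrt{\log N}\to\gamma\in[0,\infty]$. Put*

$$\lambda=\frac{27}{2\pi^2}\cdot\frac{x'(t_1)-x'(t_0)}{\gamma^2},\qquad\theta=\frac{\max_{[t_0,t_1]}x''}{\min_{[t_0,t_1]}x''}.$$

*Then*

$$e^{-\theta^{3/2}\lambda}\le\liminf_{N\to\infty} u_N^*\le\limsup_{N\to\infty} u_N^*\le e^{-\lambda}.$$

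Thus i.i.d. noise can restore uniqueness on $B$ with probability tending to one if and only if $D/\sqrt{\log N}\to\infty$. When $x$ is quadratic on $[t_0,t_1]$ the two bounds agree, so the constant $27/(2\pi^2)$ is best possible. Uniform noise requires a much wider range.

**Proposition 2** *Assume A, let $q$ be uniform, and let $D=o(N)$. If $D/\big(N^{1/2}(\log N)^{3/4}\big)\to\gamma\in[0,\infty]$, then*

$$u_N\to\exp\left(-\frac{18^{1/3}\,\Gamma(5/3)}{\pi^2\,\gamma^{4/3}}\int_{t_0}^{t_1}x''(t)^{1/3}\,dt\right).$$

The negative conclusions also hold, along a subsequence, for costs that are generic in the sense of [8].

**Corollary 3** *Fix a sequence $D=o(\sqrt{\log N})$. Let $v_N(x)$ be the maximum, over all laws $q$, of the probability that P$_N$ has a unique solution at every feasible budget. Then $\liminf_N v_N(x)=0$ for all $x$ in a dense $G_\delta$ subset of $C[0,1]$. The same holds for any fixed sequence $D=o(N^{1/2}(\log N)^{3/4})$ if $q$ is required to be uniform.*

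The restriction to i.i.d. noise matters. Raising by one unit every data point that is not a vertex of the lower convex hull removes all multiplicity on $B$ for large $N$. This is the discrete form of Lemma 4 in [8].

Among earlier results on random perturbations, the closest are isolation lemmas [7, 4], which concern a single optimization problem, and the analysis of controlled perturbation [6], which gives sufficient conditions for removing geometric degeneracies. We know of no earlier threshold for uniqueness at all budgets. Convex hulls of lattice points and of random points are studied in [2, 3] and [10]. The factor $\Gamma(5/3)\int(x'')^{1/3}$ is familiar from the vertex count in [10].

Three ideas below have precedents. The logarithm arises as in Guy and Kelly's count of collinear lattice triples [5]. Lemma 6 is in the spirit of Petrov's work on rational points on a convex curve [9]. Making low values rare, so that a discrete minimum is seldom shared, is the idea behind the contention protocol in [11].

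## 2 Characterization of multiple solutions

In Sections 2–5 we assume A and $D=o(N)$. Write $L=\log N$ and $I_0=[x'(t_0),x'(t_1)]$. Fix a compact interval $I_1\subset x'(J)$ whose interior contains $I_0$. The letter $I$ denotes a nondegenerate closed subinterval of $I_1$. Positive constants $c,K$ do not depend on $N$ and may change from line to line. Fractions $a/b$ are in lowest terms, with $b>0$.

Let $X(z)=Nx(z/N)$. For a slope $\sigma\in I_1$, define $t_\sigma\in J$ by $x'(t_\sigma)=\sigma$, and put

$$\kappa_\sigma=x''(t_\sigma),\qquad\Delta_\sigma(z)=X(z)-X(Nt_\sigma)-\sigma(z-Nt_\sigma).$$

Assumption A gives, uniformly in $\sigma$,

$$\begin{aligned}&c\,(z-Nt_\sigma)^2/N\le\Delta_\sigma(z)\le K(z-Nt_\sigma)^2/N&&\text{on }[0,N],\\&\Delta_\sigma(z)=(1+o(1))\,\kappa_\sigma(z-Nt_\sigma)^2/(2N)&&\text{when }\Delta_\sigma(z)=o(N).\end{aligned}\tag{1}$$

In particular, for $1\le r=o(N)$, the number of columns $i\in\{0,\dots,N\}$ with $\Delta_\sigma(i)\le r$ is of order $\sqrt{Nr}$.

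The *height* of a point $(z,y)$ is $y-X(z)$, and its *level* is the integer part of its height. Call the points $(i,Y_i)$ *occupied*. A lattice point of level $j$ is occupied with probability $q_j$, where $q_j=0$ outside $\{0,\dots,D-1\}$.

A line of slope $\sigma$ has height $d-\Delta_\sigma(z)$ at $z$, for a number $d$ that we call its *depth*. The lines of slope $a/b$ that meet $\mathbf Z^2$ have depths spaced $1/b$ apart. Each of these *lattice lines* has a lattice point in every $b$-th column.

A *tie* is a line that contains at least three occupied points and has none below it. Ties are the discrete version of the lines that define the exceptional set $\mathcal T$ in [8]. By looking at the column nearest to $Nt_\sigma$, we see that for large $N$ a tie with slope in $I_1$ has depth in $[0,D+1)$.

**Lemma 4** *The following hold for large $N$ and every realization of the noise. If $I$ lies in the interior of $I_0$, a tie with slope in $I$ yields multiple solutions at some $C\in B$. If $I_0$ lies in the interior of $I$, multiple solutions at some $C\in B$ yield a tie with slope in $I$.*

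**Proof:** Suppose that no occupied point lies below the line $y=\sigma z+\tau$, where $\sigma>0$. Every feasible $\mu$ satisfies

$$\sigma\sum_i\mu_i\,i+\tau\le\sum_i\mu_iY_i\le NC.$$

Equality holds throughout exactly when $\mu$ is carried by the occupied points on the line and exhausts the budget. If such distributions exist, they are therefore the solutions.

Take three occupied points on a tie of slope $\sigma\in I$, and let $(j,Y_j)$ be the middle one. By (1), $Y_j/N=x(t_\sigma)+o(1)$, which lies in $B$ under the first hypothesis. At this budget, both the middle point and a mixture of the outer two are solutions.

For the second claim, consider the lower convex hull of the points $(i/N,Y_i/N)$. It converges to the greatest convex minorant of $x$, uniformly on $[0,1]$ and uniformly in the noise. Its subgradients therefore converge to $x'$ uniformly on compact subsets of $J$. For each $C\in B$, the hull thus takes the value $C$ at a point where it has a supporting line with slope in $I$. If that line carries at most two data points, the budget determines their weights. $\diamondsuit$

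For a line $\ell$, let $m_\ell$ be the expected number of occupied points on it, and $M_\ell$ the expected number strictly below it. Define

$$G_n=\sqrt N\sum_{0\le j<n}q_j\sqrt{n-j},$$

so that $G_n=0$ for $n\le0$. Suppose $\ell$ has slope $\sigma\in I_1$ and depth at least $n$, where $n\le\max\{D,L\}$. In every column with $\Delta_\sigma(i)\le n-1-j$, the point of level $j$ lies below $\ell$. Hence, for a fixed $c_0>0$,

$$M_\ell\ge c_0G_{n-1}.\tag{2}$$

Put

$$T_n=\big(N(n+1)\big)^{3/2}\Big(\max_{j\le n}q_j\Big)^3e^{-c_0G_{n-1}}.$$

**Lemma 5** *Let $a/b\in I_1$ and $0\le n\le D$. The probability of a tie with slope $a/b$ and depth in $[n,n+1)$ is at most $KT_n/b^2$. It is zero unless $b\le\min\{N,K\sqrt{N(n+1)}\}$.*

**Proof:** There are $b$ lattice lines to consider. By (1), the points of nonnegative height on each lie over an interval of length at most $K\sqrt{N(n+1)}$. If three of them are lattice points, then $b$ satisfies the stated bound, and

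$$m_\ell\le Kb^{-1}\sqrt{N(n+1)}\,\max_{j\le n}q_j .$$

Given that three specified points of $\ell$ are occupied, the other columns have no occupied point below $\ell$ with probability at most $e^{3-M_\ell}$. So $\ell$ is a tie with probability at most $m_\ell^3e^{3-M_\ell}$. Now apply (2). $\diamondsuit$

We will sum over slopes using the following formula. For continuous $\psi$ and $0\le\alpha<\alpha'$,

$$\sum_{\substack{a/b\in I\\N^\alpha\le b\le N^{\alpha'}}}\frac{\psi(a/b)}{b^2}=\left(\frac6{\pi^2}(\alpha'-\alpha)\int_I\psi+o(1)\right)L.\tag{3}$$

Indeed, by Möbius inversion, an interval of length $r$ contains $r\varphi(b)+O(\sqrt b)$ reduced fractions with denominator $b$, where $\varphi$ is Euler's function. Also $\sum_{b\le Q}\varphi(b)/b^2=(6/\pi^2)\log Q+O(1)$. This proves (3) for step functions, and uniform approximation gives the general case.

## 3 Ties caused by a frequent noise value

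We first show that rounding alone creates ties.

**Lemma 6** *Let $\sigma$ be a rational number in the interior of $I_1$, and suppose that all $U_i$ are zero. For all large $N$ there is a tie with slope $\sigma+o(1)$ and depth in $[0,1)$.*

**Proof:** Write $\sigma=a/b$ and choose integers with $a'b-ab'=1$. Put $a_n=a'+na$, $b_n=b'+nb$, and

$$\sigma_n=a_n/b_n=\sigma+1/(bb_n).$$

For large real $n$, let $H(n)=\max_z\,(a_nz-b_nX(z))$. The maximum is attained at $z=Nt_{\sigma_n}$, and $H'(n)=az-bX(z)$ at this $z$. Differentiating again gives

$$H''(n)=\frac N{\kappa_{\sigma_n}b_n^3}.$$

Choose an integer $n$, depending on $N$, with $N/(\kappa_\sigma b_n^3)\to13/2$. Then

$$H(n-1)-2H(n)+H(n+1)\to13/2 .$$

If the three values of $H$ all had fractional part at most $1/5$, the left side would be within $2/5$ of an integer. So one of them has fractional part above $1/5$. Rename its index $n$.

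The integers $a_n,b_n$ are coprime, and the lattice lines of slope $\sigma_n$ have depths $(H(n)+e)/b_n$ with $e\in\mathbf Z$. The lowest one of nonnegative depth therefore has depth $d\in(1/(5b_n),1/b_n)$. No occupied point lies below it. By (1), it has nonnegative height over an interval of length

$$(1+o(1))\sqrt{8Nd/\kappa_\sigma}\ge(1+o(1))\sqrt{52/5}\;b_n>3b_n .$$

It thus contains three lattice points of level zero, and these are occupied. $\diamondsuit$

**Lemma 7** *Suppose there are integers $k=k_N\in[0,L]$ such that $\sqrt N\,q_k\to\infty$ and $G_k$ is bounded. Then $u_N\to0$.*

**Proof:** Let $\rho=q_k/(1-\sum_{j<k}q_j)$. Fix a rational $\sigma=a/b$ in the interior of $I_0$, with $b\ge2$. If $\rho\le1/2$, put $\sigma'=\sigma$. Otherwise let $\sigma'$ be the slope supplied by Lemma 6.

Let $E$ be the event that, for every $j<k$, no column with $\Delta_{\sigma'}(i)<k+1-j$ has $U_i=j$. Each column violates this condition with probability at most $G_k/\sqrt N$, and by (1) these probabilities sum to at most $KG_k$. Hence $\Pr(E)\ge c$ for large $N$, with $c$ independent of $\sigma$.

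On $E$, every occupied point on or below a line of slope $\sigma'$ and depth less than $k+1$ has level $k$. It must lie in a column with $\Delta_{\sigma'}(i)<1$. Conditionally on $E$, the points of level $k$ in these columns are occupied independently, each with probability $\rho$.

If $\rho>1/2$, raise the line of Lemma 6 by $k$ units. It is a tie with conditional probability at least $1/8$.

If $\rho\le1/2$, take the two lowest lattice lines of slope $\sigma$ and depth at least $k$. Both have depth less than $k+1$. The number of points of level $k$ on the upper line is of order $\sqrt N$. So at least three of them are occupied, with conditional probability tending to one.

The number $Z$ of occupied points on the lower line is binomial. If its mean is at most 8, then $\Pr(Z=0)\ge4^{-8}$, because $1-\rho\ge4^{-\rho}$. If its mean exceeds 8, Chebyshev's inequality gives $\Pr(Z\ge3)\ge1/2$. So one of the two lines is a tie with conditional probability at least $4^{-8}-o(1)$.

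In both cases, for large $N$, a tie of slope $\sigma'$ and depth less than $k+1$ occurs with probability at least some $c'>0$ independent of $\sigma$. This event depends only on columns within $o(N)$ of $Nt_\sigma$. For any fixed number $r$ of distinct rationals $\sigma$, the events are therefore eventually independent. Lemma 4 gives $\limsup u_N\le(1-c')^r$, and $r$ is arbitrary. $\diamondsuit$

## 4 Ties caused by rare noise values

We turn to laws for which there are integers $k=k_N$ with

$$1\le k\le L,\qquad q_j\le L/\sqrt N\quad\text{for all }j<k.\tag{4}$$

Fix $\varepsilon\in(0,1/4)$. Let $\mathcal V$ be the set of fractions $a/b\in I$ with $N^\varepsilon\le b\le N^{1/2-\varepsilon}$. For $\sigma=a/b\in\mathcal V$, let $\mathcal L_\sigma$ consist of the $bk$ lattice lines with slope $\sigma$ and depth in $[0,k)$, and put

$$w_\sigma=\frac16\sum_{\ell\in\mathcal L_\sigma}m_\ell^3e^{-M_\ell}.$$

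We use the following case of Theorem 1 of Arratia, Goldstein and Gordon [1]. Let $E_\sigma$ be finitely many events. Suppose each index has a neighborhood $\mathcal N_\sigma\ni\sigma$ such that $E_\sigma$ is independent of the family $\{E_{\sigma'}:\sigma'\notin\mathcal N_\sigma\}$. Then the probability that no event occurs differs from $\exp(-\sum\Pr(E_\sigma))$ by at most

$$\sum_\sigma\sum_{\sigma'\in\mathcal N_\sigma}\Pr(E_\sigma)\Pr(E_{\sigma'})+\sum_\sigma\sum_{\sigma'\in\mathcal N_\sigma\setminus\{\sigma\}}\Pr(E_\sigma\cap E_{\sigma'}).\tag{5}$$

**Lemma 8** *Under (4), the probability that no tie has slope in $\mathcal V$ and depth less than $k$ equals $\exp(-\sum_{\sigma\in\mathcal V}w_\sigma)+o(1)$.*

**Proof:** Write $\tilde O$ for a uniform bound that holds up to a fixed power of $L$. Let $E_\sigma$ be the event that some line in $\mathcal L_\sigma$ is a tie. It depends only on the $\tilde O(\sqrt N)$ columns with $\Delta_\sigma(i)<k$. In each column, a point of level less than $k$ is occupied with probability $\tilde O(N^{-1/2})$. Consequently $M_\ell=\tilde O(1)$ and $m_\ell=\tilde O(1/b)$ for $\ell\in\mathcal L_\sigma$.

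*Single events.* The expected number of unordered triples of occupied points on $\ell$ is $m_\ell^3/6+\tilde O(m_\ell^2N^{-1/2})$. Condition on one triple being occupied. The probability that no occupied point lies below $\ell$ is then

$$\exp\big(-M_\ell+\tilde O(N^{-1/2})\big).$$

The probability that no other occupied point lies on or below $\ell$ is

$$\exp\big(-M_\ell-m_\ell+\tilde O(N^{-1/2})\big).$$

Summing over triples, the first expression gives an upper bound on the probability that $\ell$ is a tie, and the second gives a lower bound. Since $N^\varepsilon\le b\le N^{1/2-\varepsilon}$, this probability is

$$\tfrac16m_\ell^3e^{-M_\ell}+\tilde O(N^{-\varepsilon}b^{-3}).$$

Two parallel lines cannot both be ties. Therefore $\Pr(E_\sigma)=w_\sigma+\tilde O(N^{-\varepsilon}b^{-2})$, which is $\tilde O(b^{-2})$. By (3), $\sum\Pr(E_\sigma)=\sum w_\sigma+o(1)$.

*Pairs of events.* Let $\sigma'=a'/b'$ differ from $\sigma$. If $E_\sigma$ and $E_{\sigma'}$ both occur, there is an occupied triple on a line of $\mathcal L_\sigma$ and another on a line of $\mathcal L_{\sigma'}$. The triples share at most one point. The probability that a set of distinct points is occupied is at most the product of their probabilities.

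Disjoint triples therefore contribute $\tilde O((bb')^{-2})$. For triples with a common point, summing over that point gives a factor $\tilde O(1)$ and determines both lines. The other four points give a factor $\tilde O((bb')^{-2})$. Thus $\Pr(E_\sigma\cap E_{\sigma'})=\tilde O((bb')^{-2})$.

*Neighborhoods.* By (1), we may take $\mathcal N_\sigma$ to be the slopes in $\mathcal V$ within $\delta=K\sqrt{L/N}$ of $\sigma$. Distinct fractions with denominators in $[Q,2Q)$ are at least $1/(4Q^2)$ apart. Summing over the dyadic ranges $Q=2^jN^\varepsilon\le\sqrt N$ gives

$$\sum_{a'/b'\in\mathcal N_\sigma}\frac1{b'^2}\le\sum_Q\frac{8\delta Q^2+1}{Q^2}=\tilde O(N^{-2\varepsilon}).$$

Together with (3), this shows that (5) tends to zero. $\diamondsuit$

The next lemma contains the bound that no choice of rare values can avoid.

**Lemma 9** *Suppose that (4) holds, that $G_{k-1}\to\infty$, and that $\limsup k/\sqrt L\le\gamma<\infty$. Then*

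$$\limsup u_N\le\exp\left(-\frac{27\,|I_0|}{2\pi^2\gamma^2}\right).$$

**Proof:** Since $m/3\ge1-e^{-m/3}$, every line satisfies

$$m_\ell^3e^{-M_\ell}\ge27\left(e^{-M_\ell/3}-e^{-(M_\ell+m_\ell)/3}\right)^3.$$

Order the lines of $\mathcal L_\sigma$ from the bottom. The first has $M_\ell=0$, and $M_\ell+m_\ell$ is the value of $M$ on the next lattice line. The differences in parentheses therefore telescope. By (2), their sum is at least $1-e^{-c_0G_{k-1}/3}=1-o(1)$. There are $bk$ of them, so Hölder's inequality gives

$$w_\sigma\ge\frac{27-o(1)}{6\,b^2k^2}$$

uniformly in $\sigma$. By (3),

$$\sum_{\sigma\in\mathcal V}w_\sigma\ge(1-4\varepsilon-o(1))\,\frac{27\,|I|\,L}{2\pi^2k^2}.$$

Apply Lemmas 8 and 4 with $I$ in the interior of $I_0$. Then let $\varepsilon\to0$ and let $I$ increase to $I_0$. $\diamondsuit$

For laws with a limiting profile we can compute the limit of $u_N$. Let $\bar R\in\{1,\infty\}$, and let $\phi:[0,\bar R)\to[0,\infty)$ be continuous. Define $h_\sigma$ by $h_\sigma(0)=0$ and

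$$h_\sigma'(y)=\sqrt{\frac2{\kappa_\sigma}}\int_0^y\frac{\phi(\xi)}{\sqrt{y-\xi}}\,d\xi.\tag{6}$$

**Lemma 10** *Let $s/\sqrt L\to\beta\in(0,\infty)$. Suppose that, for each $R<\bar R$ and all large $N$,*

$$q_j=N^{-1/2}s^{-3/2}\phi(j/s)\quad\text{for }0\le j\le Rs.$$

*Suppose also that*

$$\lim_{R\uparrow\bar R}\ \limsup_{N\to\infty}\ s^2\sum_{Rs\le n\le D}T_n=0.\tag{7}$$

*Then*

$$u_N\to\exp\left(-\frac1{2\pi^2\beta^2}\int_{I_0}\int_0^{\bar R}h_\sigma'(y)^3e^{-h_\sigma(y)}\,dy\,d\sigma\right).$$

**Proof:** Fix $R\in(0,\bar R)$ and put $k=\lceil Rs\rceil$. Then (4) holds for large $N$. Let $\sigma=a/b\in\mathcal V$, and let $\ell\in\mathcal L_\sigma$ have depth $sy$.

Use the coordinate $\zeta=(i-Nt_\sigma)\sqrt{\kappa_\sigma/(2Ns)}$. The lattice points of $\ell$ are then spaced $b\sqrt{\kappa_\sigma/(2Ns)}=o(1)$ apart. By (1), those of nonnegative height have level $s(y-\zeta^2+o(1))$. So $m_\ell$ is a Riemann sum, and uniformly in $\sigma$ and $\ell$,

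$$m_\ell=\frac1{bs}\left(\sqrt{\frac2{\kappa_\sigma}}\int_{-\sqrt y}^{\sqrt y}\phi(y-\zeta^2)\,d\zeta+o(1)\right)=\frac{h_\sigma'(y)+o(1)}{bs}.$$

The values of $y$ on successive lines differ by $1/(bs)$. Summing over lines gives $M_\ell=h_\sigma(y)+o(1)$, and then

$$w_\sigma=\frac1{6b^2s^2}\left(\int_0^R(h_\sigma')^3e^{-h_\sigma}\,dy+o(1)\right).$$

By (3), $\sum w_\sigma\to(1-4\varepsilon)\Lambda(I,R)$, where

$$\Lambda(I,R)=\frac1{2\pi^2\beta^2}\int_I\int_0^R(h_\sigma')^3e^{-h_\sigma}\,dy\,d\sigma.$$

Now consider ties of depth less than $k$ with slope in $I\setminus\mathcal V$. By Lemma 5, their denominators lie in $[1,N^\varepsilon]$ or in $[N^{1/2-\varepsilon},N^{1/2+\varepsilon}]$. For $n<k$ we have $T_n\le K_Rs^{-3}$. By Lemma 5 and (3), such a tie exists with probability at most $K_R\,\varepsilon+o(1)$. Apply Lemma 8 and let $\varepsilon\to0$. It follows that the probability of no tie with slope in $I$ and depth less than $k$ tends to $e^{-\Lambda(I,R)}$.

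Finally, by Lemma 5 and (3), a tie with slope in $I_1$ and depth at least $k$ exists with probability at most $KL\sum_{Rs\le n\le D}T_n$. Apply Lemma 4, letting $I$ approach $I_0$ from inside and from outside. Then let $R\uparrow\bar R$ and use (7). $\diamondsuit$

## 5 Construction of a nearly optimal noise law

Equality in Hölder's inequality in Lemma 9 requires $e^{-M_\ell/3}$ to be linear in the depth. This suggests aiming for $h_\sigma(y)=-3\log(1-y)$. We modify this function near 0 and near 1.

**Lemma 11** *If $D/\sqrt L\to\gamma\in(0,\infty)$, then $\liminf u_N^*\ge e^{-\theta^{3/2}\lambda}$, with $\theta$ and $\lambda$ as in Proposition 1.*

**Proof:** For $\eta\in(0,1/2)$, define $h$ on $[0,1)$ by $h(0)=0$ and

$$h'(y)=\frac{3\min\{y/\eta,1\}}{1-y}+\frac{\eta\,y}{(1-y)^5}.$$

Writing $A=\eta(1-y)^{-4}$, we have

$$h'(y)\le\frac{3+A}{1-y},\qquad h(y)\ge-3\log(1-y)+\frac A8-4 .$$

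So $(h')^3e^{-h}$ is bounded uniformly in $y$ and $\eta$. As $\eta\to0$ it converges to 27 at each $y\in(0,1)$. Hence

$$\lim_{\eta\to0}\int_0^1(h')^3e^{-h}\,dy=27.\tag{8}$$

Fix $\eta$, and allow constants to depend on it. The function $h'$ is nondecreasing and locally Lipschitz, and $h'(0)=0$. Let $\bar\kappa=\max_{[t_0,t_1]}x''$ and define the continuous, nonnegative function

$$\phi(y)=\frac1\pi\sqrt{\frac{\bar\kappa}2}\int_0^y\frac{h''(\xi)}{\sqrt{y-\xi}}\,d\xi .$$

Substitute this into (6), and use Fubini's theorem and $\int_\xi^y((y-t)(t-\xi))^{-1/2}dt=\pi$. The result is $h_\sigma=\sqrt{\bar\kappa/\kappa_\sigma}\;h$.

Almost everywhere, $5\eta\xi(1-\xi)^{-6}\le h''(\xi)\le K(1-\xi)^{-6}$. Therefore

$$\phi(y)\le K(1-y)^{-6}\ \text{ on }[0,1),\qquad\phi(y)\ge c(1-y)^{-11/2}\ \text{ on }[1/2,1).\tag{9}$$

For the second bound, integrate only over $y-(1-y)/2\le\xi\le y$.

Now set

$$q_j=N^{-1/2}D^{-3/2}\phi(j/D)\qquad(0\le j\le D-2).$$

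By (9) these numbers sum to $o(1)$. Put the remaining probability on $D-1$.

We check (7) with $s=D$ and $\bar R=1$. Let $n=D-r$, where $1\le r\le D/8$. In $G_{n-1}$, keep only the terms with $r\le n-1-j\le2r$. These have $3\le D-j\le4r\le D/2$, so (9) gives

$$G_{n-1}\ge c\,r\cdot D^{-3/2}(D/r)^{11/2}\sqrt r=c\,(D/r)^4 .$$

For $2\le r\le D/8$ it follows that

$$T_n\le KD^{-3}(D/r)^{18}e^{-c(D/r)^4}\le KD^{-3}.$$

For $n<7D/8$, the bound $T_n\le KD^{-3}$ follows directly from (9). For $n\in\{D-1,D\}$ we have $G_{n-1}\ge G_{D-2}\ge cD^4\ge cL^2$, so $T_n\le N^3e^{-cL^2}$. Thus $T_n\le KD^{-3}$ for all $n\le D$, which implies (7).

Lemma 10 therefore applies, with $\beta=\gamma$. For $\sigma\in I_0$ we have $1\le\bar\kappa/\kappa_\sigma\le\theta$, and hence $(h_\sigma')^3e^{-h_\sigma}\le\theta^{3/2}(h')^3e^{-h}$. This gives

$$\liminf u_N^*\ge\exp\left(-\frac{\theta^{3/2}|I_0|}{2\pi^2\gamma^2}\int_0^1(h')^3e^{-h}\,dy\right).$$

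Let $\eta\to0$ and use (8). $\diamondsuit$

## 6 Conclusion

We now assemble the results stated in Section 1.

**Proof of Proposition 1:** The lower bound on $u_N^*$ is trivial for $\gamma=0$, and it is Lemma 11 for $0<\gamma<\infty$. The case $\gamma=\infty$ follows because $u_N^*$ is nondecreasing in $D$.

For the upper bound we may assume $\gamma<\infty$, so that eventually $D\le L$. Take any sequence of laws. Let $k$ be the least index with $q_k>L/\sqrt N$. It exists for large $N$, since some $q_j$ is at least $1/D$. Every subsequence has a further subsequence on which one of the following holds.

1. $G_k$ is bounded. Then $u_N\to0$ by Lemma 7.
2. $G_k\to\infty$ and $G_{k-1}$ is bounded. Since $G_k\le\sqrt N\,q_{k-1}+\sqrt2\,G_{k-1}$, Lemma 7 applies to $k-1$. Again $u_N\to0$.
3. $G_{k-1}\to\infty$. Then (4) holds and $k\le D$, so Lemma 9 gives $\limsup u_N\le e^{-\lambda}$.

Applying this to laws that attain $u_N^*$ completes the proof. $\diamondsuit$

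**Proof of Proposition 2:** Put $s=(D/\sqrt N)^{2/3}$. Then $s/\sqrt L\to\gamma^{2/3}$, and $q_j=N^{-1/2}s^{-3/2}$ for $0\le j<D$. For $0\le n\le D$,

$$G_n\ge\frac23\Big(\frac ns\Big)^{3/2},\qquad T_n=s^{-3}\Big(\frac{n+1}s\Big)^{3/2}e^{-c_0G_{n-1}}.$$

If $\gamma>0$, then $s\to\infty$. These formulas give $\sum_nT_n\le Ks^{-2}$, and they give (7) with $\bar R=\infty$. When $\gamma=\infty$, Lemmas 4 and 5 and formula (3) yield $1-u_N\le KL/s^2\to0$.

When $0<\gamma<\infty$, apply Lemma 10 with $\phi=1$. Here $h_\sigma(y)=\frac43\sqrt{2/\kappa_\sigma}\,y^{3/2}$. Taking $h_\sigma$ as the variable of integration, we find

$$\int_0^\infty(h_\sigma')^3e^{-h_\sigma}\,dy=\frac94\Big(\frac{32}{9\kappa_\sigma}\Big)^{2/3}\Gamma(5/3)=2\cdot18^{1/3}\,\Gamma(5/3)\,\kappa_\sigma^{-2/3}.$$

The substitution $\sigma=x'(t)$ gives the stated limit.

When $\gamma=0$, pass to a subsequence on which either $s\to0$ or $s$ is bounded away from zero. In the first case Lemma 7 applies with $k=0$. In the second, choose integers $k$ with $k/s\to\infty$ and $k/\sqrt L\to0$. Then (4) holds and $G_{k-1}\to\infty$, so Lemma 9 applies. In both cases $u_N\to0$. $\diamondsuit$

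**Proof of Corollary 3:** We first show that the functions satisfying A are dense in $C[0,1]$. Given $x$ and $\delta>0$, choose $t^*\in(0,1)$ with $x(t^*)<\min x+\delta$. For large $K$, the function

$$\tilde x(t)=\min\{x(t),\ \min x-\delta+K(t-t^*)^2\}$$

is within $3\delta$ of $x$. It satisfies A on a short interval to the right of $t^*$.

After adding a small constant, we may also assume that $N\tilde x(i/N)$ is not an integer for any $N$ and $i$. For each $N$, the rounded data, and hence $v_N$, are then constant on a neighborhood of $\tilde x$. By Proposition 1, or by Proposition 2 for uniform noise, $v_N(\tilde x)\to0$. Thus for each $r\ge1$ the open set

$$\bigcup_{N\ge r}\operatorname{int}\{x:v_N(x)<1/r\}$$

is dense. By Baire's theorem, the intersection of these sets is the required dense $G_\delta$. $\diamondsuit$
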